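\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage}

\newcommand{\CCC}{\mathcal C}
\newcommand{\DDD}{\mathcal D}
\newcommand{\HHH}{\mathcal H}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\error}{\operatorname{error}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Rep}{\operatorname{Rep}}
\newcommand{\RepDim}{\operatorname{RepDim}}
\newcommand{\GDim}{\operatorname{GRepDim}}
\newcommand{\LocDim}{\operatorname{LocDim}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PATH}{\mathtt{PATH}}
\newcommand{\LINE}{\mathtt{LINE}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1}}\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
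\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{Tight Bounds on the Sample Complexity of Pure Private Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim, and Stemmer proved that learning a class $\CCC$ to error $\alpha$ with $\epsilon$-differential privacy takes $\widetilde\Theta(\RepDim(\CCC)/(\alpha\epsilon))$ examples, where $\RepDim$ is the representation dimension. Their upper and lower bounds are a factor of about $\ln(1/\alpha)$ apart, and their upper bound stops improving once $\epsilon$ exceeds one.

We determine the sample complexity up to universal constants. We define \emph{graded representations} and an associated dimension $\GDim_\alpha$. For every class with at least three concepts, all $\alpha,\beta\le1/4$, and all $\epsilon\le1$, the number of examples necessary and sufficient for failure probability $\beta$ is
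$\Theta\big((\GDim_\alpha(\CCC)+\ln(1/\beta))/(\alpha\epsilon)\big)$.
We also show that this dimension can be replaced neither by the representation dimension at accuracy $\alpha$ nor by its local version, which governs packing lower bounds.

For $\epsilon>1$ we prove that $\widetilde O\big(\VC(\CCC)(1+\RepDim(\CCC)/\epsilon)/\alpha\big)$ examples suffice at constant confidence, where the hidden factor is polylogarithmic in the bound itself. This is optimal up to that factor for every class of bounded VC dimension, and up to a further factor of $\VC(\CCC)$ for every class.
\end{abstract}

\tableofcontents

\section{Introduction}

A private learner, in the sense of Kasiviswanathan et al.~\cite{KLNRS}, receives random examples labeled by an unknown concept from a class $\CCC$. With probability $1-\beta$ it must return a hypothesis of error at most $\alpha$, and replacing one example may change the probability of any output by a factor of at most $e^\epsilon$. The basic question about this model is how many examples such a learner needs.

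Beimel, Nissim, and Stemmer~\cite{BNS} answered the question in terms of the representation dimension $\RepDim(\CCC)$. Apart from iterated logarithms in the upper bound, they showed that the sample complexity lies between
\begin{equation}\label{eq:BNS}
\Omega\left(\frac{\RepDim(\CCC)}{\alpha\epsilon}\right)
\qquad\text{and}\qquad
O\left(\frac{\RepDim(\CCC)\ln(1/\alpha)+\ln(1/\beta)}{\alpha\epsilon}\right).
\end{equation}

Two things are left undetermined. First, (\ref{eq:BNS}) does not say where in this range a given class lies. Second, the upper bound requires $\epsilon=O(1)$. Its proof obtains generalization from a union bound over a representation, which costs $\RepDim(\CCC)/\alpha$ examples however large $\epsilon$ is. It therefore does not describe how the sample complexity descends to its non-private value as privacy is relaxed. We settle the first question for every class. We settle the second up to logarithmic factors and a factor of the VC dimension. As in~\cite{BNS}, computation is ignored.

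\subsection{Related Work}

Feldman and Xiao~\cite{FX} showed that $\RepDim$ equals, up to constants, the one-way public-coin communication complexity of evaluating a concept. They deduced that it can be arbitrarily large for classes of VC dimension one. The bounds (\ref{eq:BNS}) have been extended to user-level privacy~\cite{GKM,GKKMMZ} and to agnostic learning~\cite{LWY}, again up to factors logarithmic in $1/\alpha$. For $\epsilon\ge1$ we know of two general upper bounds. One is $\widetilde O(\RepDim(\CCC)/\alpha)$, from (\ref{eq:BNS}). The other is $\widetilde O((\VC(\CCC)+\ln|\CCC|/\epsilon)/\alpha)$, from running the exponential mechanism~\cite{MT,KLNRS} on $\CCC$ itself. Neither is bounded by a function of $\alpha$, $\VC(\CCC)$, and $\RepDim(\CCC)/\epsilon$.

Under approximate privacy, the worst-case sample complexity is nearly linear in the Littlestone dimension~\cite{MY,ST}. Two recent papers characterize it class by class, and they are the closest in spirit to our first result. Dharangutte and Sanyal~\cite{DS} use the \emph{stable radius}, which measures the probability that the large subsamples of a database can jointly place on accurate hypotheses. Yu, Deng, and Liu~\cite{YDL} use the growth of neighborhoods of sets of samples, and their growth curve also recovers the cost of pure privacy. Both characterizations treat $\alpha$, $\beta$, and $\epsilon$ as constants, a setting in which (\ref{eq:BNS}) is already tight. Another recent preprint~\cite{OPL} concerns private learning and prediction from representations; we do not use it and have not compared its results with ours.

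The learner in our first result is an inverse sensitivity mechanism~\cite{AD}, of the kind used to turn robust estimators into private ones~\cite{AUZ,HKMN}. The converse uses correlated sampling, which was applied to private learning in~\cite{GKM}. Other borrowed tools are credited where they appear.

\subsection{Our Results}

A probabilistic representation is a small random set of hypotheses that is likely to contain an accurate one for any given realizable distribution. In a \emph{graded} representation we also specify which hypothesis serves which distribution, and we count hypotheses one neighborhood at a time. The size is $g$ if, for every $k$, each total variation ball of radius $k\alpha$ is served by at most $e^{kg}$ hypotheses. The least possible size is $\GDim_\alpha(\CCC)$. Its definition involves no sample size, privacy parameter, or confidence parameter. In Theorem~\ref{thm:main} we prove that for $\epsilon\le1$ the sample complexity is
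\[
\Theta\left(\frac{\GDim_\alpha(\CCC)+\ln(1/\beta)}{\alpha\epsilon}\right).
\]
The constants are universal, and the same $\alpha$ appears in the upper and the lower bound.

Two simpler measures suggest themselves. One is the size $\RepDim_\alpha$ of the smallest probabilistic representation with accuracy $\alpha$, which gives the upper bound in (\ref{eq:BNS}). The other, $\LocDim_\alpha$, represents each ball separately. It captures the lower bound in (\ref{eq:BNS}) as well as packing arguments~\cite{HT}. Theorem~\ref{thm:sep} shows that even together they do not determine the sample complexity. It gives two classes with the following orders of magnitude.
\begin{center}
\begin{tabular}{l|ccc|c}
 & $\RepDim$ & $\LocDim_\alpha$ & $\RepDim_\alpha$ & sample complexity\\ \hline
$\PATH$ & $n$ & $n$ & $n\ln(1/\alpha)$ & $n/(\alpha\epsilon)$\\
$\LINE$ & $n$ & $n$ & $n\ln(1/\alpha)$ & $n\ln(1/\alpha)/(\alpha\epsilon)$
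\end{tabular}
\end{center}
Both entries of the last column are obtained by computing $\GDim_\alpha$ with counting arguments.

For $\epsilon\ge1$ and a small constant $\beta$, Theorem~\ref{thm:large} places the sample complexity between
\[
\Omega\left(\frac1\alpha\Big(\VC(\CCC)+\frac{\RepDim(\CCC)}{\epsilon}\Big)\right)
\qquad\text{and}\qquad
\widetilde O\left(\frac{\VC(\CCC)}{\alpha}\Big(1+\frac{\RepDim(\CCC)}{\epsilon}\Big)\right).
\]
The lower bound combines known results, and the upper bound is new. For classes of bounded VC dimension, it shows that the rate $\RepDim(\CCC)/(\alpha\epsilon)$ persists until it meets the non-private rate. The difficulty is that the sample may now be much shorter than the description of a hypothesis, so neither counting nor privacy prevents overfitting. Our learner uses half of the sample to build a private prior. This prior gives the accurate hypotheses weight $\exp(-\widetilde O(\VC(\CCC)))$, whereas a fixed prior can guarantee only $\exp(-\Omega(\RepDim(\CCC)))$.

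\myparagraph{Open Problem.} Our bounds for $\epsilon>1$ do not match when $\VC(\CCC)$ and $\RepDim(\CCC)/\epsilon$ are both large. We do not know whether their product can be replaced by their sum.

\section{Preliminaries}

\myparagraph{Notation.} The domain $X$ is a finite set, and none of our general bounds depends on $|X|$. A hypothesis is any function $X\to\{0,1\}$. We write $[n]=\{1,\dots,n\}$. For nonnegative functions on hypotheses, $\pi\le\pi'$ is meant pointwise, and $\pi(G)=\sum_{h\in G}\pi(h)$. The symbols $O,\Omega,\Theta$ hide only universal constants.

\subsection{Preliminaries from Privacy}

A database is a sequence $S\in(X\times\{0,1\})^m$. Two databases are neighbors if they differ in one position.

\begin{definition}[\cite{DMNS}]
An algorithm $A$ is \emph{$\epsilon$-differentially private} if $\Pr[A(S)=h]\le e^\epsilon\Pr[A(S')=h]$ for all neighbors $S,S'$ and all outputs $h$.
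\end{definition}

We use the exponential mechanism in the following form.

\begin{proposition}[\cite{MT}]\label{prop:exp}
Suppose that each database $S$ determines nonnegative weights $w_S(h)$, not all zero, and that $w_S\le e^{\epsilon/2}w_{S'}$ for all neighbors. Then choosing $h$ with probability proportional to $w_S(h)$ is $\epsilon$-differentially private.
\end{proposition}

\subsection{Preliminaries from Learning Theory}

A concept class $\CCC$ is a nonempty set of hypotheses. Let $\Delta$ be the set of distributions on $X\times\{0,1\}$. For $\DDD\in\Delta$ put $\error_\DDD(h)=\Pr_{(x,y)\sim\DDD}[h(x)\ne y]$. We call $h$ \emph{$\alpha$-good} for $\DDD$ if $\error_\DDD(h)\le\alpha$. The set of \emph{realizable} distributions, those on which some $c\in\CCC$ has error zero, is $\Delta_\CCC$. We identify a database with its empirical distribution when convenient. For $\DDD\in\Delta$, not necessarily realizable, let
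\[
\Ball(\DDD,\gamma)=\{\DDD'\in\Delta_\CCC:\TV(\DDD,\DDD')\le\gamma\},
\]
where $\TV$ is total variation distance.

\begin{definition}[\cite{KLNRS}]
An \emph{$(\alpha,\beta,\epsilon)$-PPAC learner} for $\CCC$ with sample size $m$ is an $\epsilon$-differentially private algorithm that, for every $\DDD\in\Delta_\CCC$, maps $S\sim\DDD^m$ to an $\alpha$-good hypothesis for $\DDD$ with probability at least $1-\beta$. The least such $m$ is denoted $m(\CCC,\alpha,\beta,\epsilon)$.
\end{definition}

By Sauer's lemma, a class of VC dimension $d$ induces at most $(m+1)^d$ labelings of any $m$ points. The relative deviation bound~\cite{AST} then gives
\begin{equation}\label{eq:VC}
\Pr_{S\sim\DDD^m}\big[\exists c\in\CCC:\ \error_S(c)\le\eta/2\text{ and }\error_\DDD(c)>\eta\big]\le4(2m+1)^d e^{-\eta m/16}.
\end{equation}

\subsection{Concentration Bounds and Relative Entropy}

Let $Y$ be a sum of $n$ independent $\{0,1\}$-valued variables. We use the following Chernoff bounds. If $\E Y\le\mu$, then $\Pr[Y\ge2\mu]\le e^{-\mu/3}$, and $\Pr[Y\ge a]\le(e\mu/a)^a$ for $a\ge\mu$. If $\E Y\ge\mu$, then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$. Hoeffding's bound states that $\Pr[Y\ge\E Y+\theta n]\le e^{-2\theta^2n}$.

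For distributions on a finite set, $\KL(\pi\|P)=\sum_h\pi(h)\ln(\pi(h)/P(h))$.

\begin{proposition}[Csisz\'ar~\cite{Csi}]\label{prop:pyth}
Let $K$ be a nonempty closed convex set of distributions whose supports lie in that of $P$. Then $\KL(\cdot\|P)$ has a unique minimizer $\pi'$ in $K$, and every $\pi\in K$ satisfies $\KL(\pi\|\pi')\le\KL(\pi\|P)-\KL(\pi'\|P)$.
\end{proposition}

If $\bar\pi=\sum_{i=1}^M\theta_i\pi_i$ is a mixture, then $\sum_i\theta_i\KL(\pi_i\|P)-\KL(\bar\pi\|P)=\sum_i\theta_i\KL(\pi_i\|\bar\pi)\le\sum_i\theta_i\ln(1/\theta_i)$. Hence
\begin{equation}\label{eq:mix}
\KL(\bar\pi\|P)\ge\min_i\KL(\pi_i\|P)-\ln M.
\end{equation}

\subsection{Probabilistic Representations}

\begin{definition}[after \cite{BNS}]
For $\mathcal K\subseteq\Delta_\CCC$, let $\Rep_\alpha(\mathcal K)$ be the least value of $\ln N$ for which there is a random nonempty set $\HHH$ of at most $N$ hypotheses such that, for each $\DDD\in\mathcal K$, with probability at least $3/4$ some $h\in\HHH$ is $\alpha$-good for $\DDD$. Put $\RepDim_\alpha(\CCC)=\Rep_\alpha(\Delta_\CCC)$ and $\RepDim(\CCC)=\RepDim_{1/4}(\CCC)$.
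\end{definition}

The next lemma restates the minimax argument of~\cite{FX} and the resulting form of the boosting lemma of~\cite{BNS}.

\begin{lemma}\label{lem:pointwise}
For every $\eta\le1/4$ there are a number $\rho=O((\RepDim(\CCC)+1)\ln(1/\eta))$ and distributions $P$ and $(\pi_c)_{c\in\CCC}$ on hypotheses such that
\[
\pi_c\le e^\rho P\qquad\text{and}\qquad\Pr_{h\sim\pi_c}[h(x)\ne c(x)]\le\eta\qquad\text{for all }c\in\CCC,\ x\in X.
\]
Moreover, $\RepDim_\alpha(\CCC)=O((\RepDim(\CCC)+1)\ln(1/\alpha))$ for every $\alpha\le1/4$.
\end{lemma}

\begin{proof}
Let $R=\RepDim(\CCC)$, and let $P_0$ be the law of a uniform member of a random set $\HHH$ attaining $R$. For each realizable $\DDD$, the $1/4$-good hypotheses have $P_0$-probability at least $\frac34e^{-R}$. Conditioning on them gives a distribution $\pi\le e^{R+1}P_0$ with expected error at most $1/4$. The distributions $\pi\le e^{R+1}P_0$ form a polytope. By the minimax theorem, for each $c$ one of them, $\pi_c^0$, errs with probability at most $1/4$ at every point.

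Let $T$ be the least odd integer above $8\ln(1/\eta)$. Let $\pi_c$ and $P$ be the laws of the majority vote of $T$ independent draws from $\pi_c^0$ and from $P_0$, respectively. The first assertion holds with $\rho=T(R+1)$, by Hoeffding's bound.

For the second, take $\eta=\alpha/2$. By Markov's inequality, the $\alpha$-good hypotheses for any realizable distribution have $P$-probability at least $e^{-\rho}/2$. So $\lceil3e^\rho\rceil$ independent draws from $P$ miss them with probability at most $e^{-3/2}<1/4$.
\end{proof}

\section{The Sample Complexity of Private Learners up to Constants}\label{sec:main}

We begin with the new measure and its position among the existing ones.

\begin{definition}\label{def:graded}
An \emph{$\alpha$-selector} for $\CCC$ is a partial map $f$ from $\Delta_\CCC$ to hypotheses such that $f(\DDD)$ is $\alpha$-good for $\DDD$ whenever it is defined. It has \emph{growth} $g$ if
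\[
\big|f\big(\Ball(\DDD,k\alpha)\big)\big|\le e^{kg}\qquad\text{for all }\DDD\in\Delta\text{ and all integers }k\ge1.
\]
An \emph{$\alpha$-graded representation} of size $g$ is a random $\alpha$-selector that always has growth $g$ and is defined at each $\DDD\in\Delta_\CCC$ with probability at least $3/4$. The least integer $g\ge1$ for which one exists is $\GDim_\alpha(\CCC)$.
\end{definition}

The only measurability we require is that $f(\DDD)$ be a random variable for each fixed $\DDD$. A single selector must work for all balls. Allowing a different one for every ball leads to the following quantity.

\begin{definition}
$\LocDim_\alpha(\CCC)=\sup\big\{\frac1k\Rep_\alpha(\Ball(\DDD,k\alpha)):\DDD\in\Delta,\ k=1,2,\dots\big\}$.
\end{definition}

A packing argument exhibits $N$ distributions in a ball of radius $k\alpha$, no two of which share an $\alpha$-good hypothesis, and concludes that $\Omega(\ln N/(k\alpha\epsilon))$ examples are needed. Any such family has $\ln(3N/4)\le k\LocDim_\alpha(\CCC)$. Thus $\LocDim_\alpha$ limits what these arguments can prove.

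\begin{observation}\label{obs:chain}
For $\alpha\le1/4$,
\[
\tfrac14\big(\RepDim(\CCC)-\ln2\big)\le\LocDim_\alpha(\CCC)\le\GDim_\alpha(\CCC)\le\RepDim_\alpha(\CCC)+1.
\]
\end{observation}

\begin{proof}
The first inequality is the mixture argument of~\cite{BNS}. Fix $x_0\in X$ and let $\delta_b$ be the point mass at $(x_0,b)$. If $c$ realizes $\DDD$, then $(1-4\alpha)\delta_{c(x_0)}+4\alpha\DDD$ lies in $\Ball(\delta_0,4\alpha)$ or in $\Ball(\delta_1,4\alpha)$. A hypothesis that is $\alpha$-good for this mixture is $1/4$-good for $\DDD$, so the union of representations of the two balls represents $\CCC$. For the second inequality, represent a ball by its image under the selector. For the third, select the first $\alpha$-good member of the random set $\HHH$, if there is one.
\end{proof}

\subsection{Equivalence of Graded Representation and Private Learning}

Lemma~\ref{lem:upper} turns a graded representation into a learner, and Lemma~\ref{lem:lower} does the reverse. The first loses a constant factor in accuracy. Lemma~\ref{lem:boost} recovers it at a constant factor in size.

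\begin{lemma}\label{lem:upper}
Let $\epsilon\le1$ and $\beta\le1/4$. If $\CCC$ has an $\alpha$-graded representation of size $g\ge1$, then it has a $(12\alpha,\beta,\epsilon)$-PPAC learner with sample size $O\big((g+\ln(1/\beta))/(\alpha\epsilon)\big)$.
\end{lemma}

\begin{proof}
Put $r=\lceil\ln(3/\beta)\rceil$ and $m=\big\lceil\frac2{\alpha\epsilon}(2g+\ln(6r/\beta))\big\rceil$. The learner $A$ is as follows.

\algbox{Input: a database $S$ of size $m$.
\begin{enumerate}[topsep=3pt,itemsep=1pt]
\item Draw independent selectors $f_1,\dots,f_r$ from the representation. Let $\HHH$ be the set of their values on all realizable databases of size $m$. If $\HHH$ is empty, return the zero function.
\item For $h\in\HHH$, let $q(S,h)$ be the least Hamming distance from $S$ to a realizable database $S'$ with $f_i(S')=h$ for some $i$.
\item Return $h\in\HHH$ with probability proportional to $\exp(-\epsilon\,q(S,h)/2)$.
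\end{enumerate}}

Step 1 does not look at $S$, and $q(S,h)$ changes by at most one between neighbors. So $A$ is private by Proposition~\ref{prop:exp}. Fix $\DDD\in\Delta_\CCC$, let $S\sim\DDD^m$, and let $h$ be the output. Consider three events.
\begin{enumerate}[label=$E_{\arabic*}$:,itemsep=1pt]
\item Some $f_i(S)$ is defined.
\item $h\in\HHH$ and $q(S,h)\le\alpha m$.
\item Either $\error_S(h)>2\alpha$ or $\error_\DDD(h)\le12\alpha$.
\end{enumerate}
Under $E_2$, the output is $\alpha$-good for a database within distance $\alpha m$ of $S$, so $\error_S(h)\le2\alpha$. Then $E_3$ gives $\error_\DDD(h)\le12\alpha$.

Event $E_1$ fails with probability at most $4^{-r}\le\beta/3$. When it holds, the weights in Step 3 sum to at least one. A hypothesis with $q(S,h)\le(k+1)\alpha m$ belongs to $f_i(\Ball(S,(k+1)\alpha))$ for some $i$. Hence, given $E_1$, event $E_2$ fails with probability at most
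\[
\sum_{k\ge1}r\,e^{(k+1)g}e^{-\epsilon k\alpha m/2}\le\sum_{k\ge1}r\Big(\frac{\beta}{6r}\Big)^k\le\frac\beta3.
\]

The set $\HHH$ may be too large for a union bound, so for $E_3$ we use the fact that privacy implies generalization~\cite{DFHPRR,JLNRSS}. Fix a possible output $h_0$ with $\error_\DDD(h_0)>12\alpha$. Condition on $h=h_0$ and on all examples except the $i$th. By Bayes' rule and privacy, the $i$th example equals $z$ with probability at least $e^{-\epsilon}\DDD(z)$. So $h_0$ errs on it with probability at least $12\alpha/e>4\alpha$. By averaging, this also holds when we condition only on $h=h_0$ and the first $i-1$ examples. Given $h=h_0$, the number of mistakes of $h_0$ on $S$ therefore dominates a binomial variable with parameters $m$ and $4\alpha$. It is at most $2\alpha m$ with probability at most $e^{-\alpha m/2}\le\beta/3$. Averaging over $h_0$ shows that $E_3$ fails with probability at most $\beta/3$.
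\end{proof}

For the converse we compare the behavior of a learner on nearby distributions.

\begin{claim}\label{claim:lip}
Let $A$ be $\epsilon$-differentially private with $\epsilon\le1$, and let $p_\DDD$ be the law of $A(S)$ for $S\sim\DDD^m$. Then $p_{\DDD'}\le e^{2\epsilon m\TV(\DDD,\DDD')}p_\DDD$ for all $\DDD,\DDD'\in\Delta$.
\end{claim}

\begin{proof}
Fix $h$ and all examples but one. Let $\phi(z)$ be the probability of returning $h$ when the remaining example is $z$. Since $\max\phi\le e^\epsilon\min\phi$,
\[
\E_{\DDD'}\phi-\E_\DDD\phi\le\TV(\DDD,\DDD')\,(e^\epsilon-1)\min\phi\le2\epsilon\TV(\DDD,\DDD')\E_\DDD\phi.
\]
Now switch the law of the examples from $\DDD$ to $\DDD'$ one position at a time.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\epsilon\le1$. If $\CCC$ has an $(\alpha,\frac12,\epsilon)$-PPAC learner with sample size $m$, then $\GDim_\alpha(\CCC)\le4\epsilon\alpha m+7$.
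\end{lemma}

\begin{proof}
Let $p_\DDD$ be as in Claim~\ref{claim:lip}, and put $a=2\epsilon\alpha m$. For every hypothesis $h$ draw an independent uniform $U_h\in[0,1]$. The same draws are used for all distributions. Define
\[
\HHH_\DDD(\tau)=\{h:U_h<\tau\,p_\DDD(h)\},\qquad\text{so that}\qquad\E|\HHH_\DDD(\tau)|\le\tau.
\]
Call $\DDD\in\Delta_\CCC$ \emph{served} if
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\HHH_\DDD(6)$ contains an $\alpha$-good hypothesis for $\DDD$, and
\item $|\HHH_\DDD(6e^{ka})|\le48\cdot2^ke^{ka}$ for every integer $k\ge1$.
\end{enumerate}
If $\DDD$ is served, let $f(\DDD)$ be the first $\alpha$-good member of $\HHH_\DDD(6)$. Otherwise leave $f(\DDD)$ undefined.

The $\alpha$-good hypotheses have $p_\DDD$-probability at least $1/2$, so (i) fails with probability at most $e^{-3}<1/8$. By Markov's inequality, (ii) fails with probability at most $\sum_{k\ge1}2^{-k}/8=1/8$. Thus $f(\DDD)$ is defined with probability at least $3/4$.

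To bound the growth, take a ball of radius $k\alpha$ that contains a served distribution $\DDD$. Every served $\DDD'$ in the ball is within $2k\alpha$ of $\DDD$, so Claim~\ref{claim:lip} gives
$f(\DDD')\in\HHH_{\DDD'}(6)\subseteq\HHH_\DDD(6e^{2ka})$.
By (ii), the last set has at most $48\cdot4^ke^{2ka}\le e^{k(2a+6)}$ members. So $f$ always has growth $\lceil2a+6\rceil$.
\end{proof}

Boosting as in Lemma~\ref{lem:pointwise} would bring back the factor $\ln(1/\alpha)$. We use a single round of Schapire's three-hypothesis boosting~\cite{Sch} instead. Reweighting stretches distances by about the same factor as it reduces the error, and these two effects cancel in Definition~\ref{def:graded}.

\begin{lemma}\label{lem:boost}
If $12\alpha^2\le\gamma\le\alpha/2$, then $\GDim_\gamma(\CCC)\le38\GDim_\alpha(\CCC)$.
\end{lemma}

\begin{proof}
Let $g=\GDim_\alpha(\CCC)$. Draw two independent selectors from a representation of size $g$, and at each distribution use the first one that is defined. The result has growth $2g$ and is undefined at a given distribution with probability at most $1/16$. Let $f_1,f_2,f_3$ be independent copies of it.

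Put $K=4\alpha/\gamma$, so that $3K\alpha\le1$. For $W\subseteq X\times\{0,1\}$ and $\DDD\in\Delta$, define
\[
\DDD[W](z)=\frac{(1+K\mathbf 1_W(z))\,\DDD(z)}{1+K\DDD(W)}.
\]
This operation preserves realizability. Nonnegative vectors $u,v$ of $\ell_1$-norm at least one satisfy $\big\|u/\|u\|_1-v/\|v\|_1\big\|_1\le2\|u-v\|_1$, and therefore
\begin{equation}\label{eq:stretch}
\TV(\DDD[W],\DDD'[W])\le2(K+1)\TV(\DDD,\DDD').
\end{equation}
Write $W_i=\{(x,y):h_i(x)\ne y\}$. Let $f(\DDD)$ be the majority vote of
\[
h_1=f_1(\DDD),\qquad h_2=f_2(\DDD[W_1]),\qquad h_3=f_3(\DDD[W_1\cup W_2]),
\]
provided that all three are defined. By independence, this happens with probability at least $13/16$.

We first bound the error. Since $\DDD(W_1)\le\alpha$, the denominator of $\DDD[W_1]$ is at most $2$, and so $\DDD(W_2)+K\DDD(W_1\cap W_2)\le2\alpha$. Then $\DDD(W_1\cup W_2)\le3\alpha$, so the next denominator is also at most $2$, and $K\DDD(W_3\cap(W_1\cup W_2))\le2\alpha$. The majority errs only on $W_1\cap W_2$ and on $W_3\cap(W_1\cup W_2)$. Its error is at most $4\alpha/K=\gamma$.

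Now let $\DDD$ range over $\Ball(\DDD_0,k\gamma)$. Then $h_1$ takes at most $e^{2kg}$ values. Once $h_1$ is fixed, (\ref{eq:stretch}) puts $\DDD[W_1]$ within $2(K+1)k\gamma\le9k\alpha$ of $\DDD_0[W_1]$, so $h_2$ takes at most $e^{18kg}$ values. The same bound holds for $h_3$ once $h_1$ and $h_2$ are fixed. Hence $f$ is a $\gamma$-selector of growth $38g$.
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
For every class $\CCC$ with $|\CCC|\ge3$, all $\alpha,\beta\in(0,1/4]$, and all $\epsilon\in(0,1]$,
\[
m(\CCC,\alpha,\beta,\epsilon)=\Theta\left(\frac{\GDim_\alpha(\CCC)+\ln(1/\beta)}{\alpha\epsilon}\right).
\]
\end{theorem}

\begin{proof}
We have $\GDim_{\alpha/12}(\CCC)=O(\GDim_\alpha(\CCC))$. For $\alpha\le1/144$ this is Lemma~\ref{lem:boost}. For larger $\alpha$, Observation~\ref{obs:chain} and Lemma~\ref{lem:pointwise} give $\GDim_{\alpha/12}(\CCC)=O(\RepDim(\CCC)+1)=O(\GDim_\alpha(\CCC))$. The upper bound follows from Lemma~\ref{lem:upper}, applied with accuracy $\alpha/12$.

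For the lower bound, take a learner with sample size $m$ and fix $x_0\in X$. Among three concepts, two give $x_0$ the same label $y$, and these two disagree at some point $x_1$. For $b\in\{0,1\}$, let $\DDD_b$ put mass $1-2\alpha$ on $(x_0,y)$ and mass $2\alpha$ on $(x_1,b)$. Both distributions are realizable, and an $\alpha$-good hypothesis for $\DDD_b$ has $h(x_1)=b$. Claim~\ref{claim:lip} gives $1-\beta\le e^{4\epsilon\alpha m}\beta$. As $\beta\le1/4$,
\[
4\epsilon\alpha m\ge\tfrac34\ln(1/\beta)\ge1.
\]
Lemma~\ref{lem:lower} then gives $\GDim_\alpha(\CCC)\le4\epsilon\alpha m+7\le32\epsilon\alpha m$. These two inequalities prove the lower bound.
\end{proof}

\section{From a Probabilistic Representation to a Learner for Large $\epsilon$}\label{sec:large}

Throughout this section $\epsilon\ge1$, $\alpha,\beta\le1/4$, and $d=\VC(\CCC)\ge1$. Put $\eta=\alpha/32$, and take $\rho$, $P$, and $(\pi_c)$ from Lemma~\ref{lem:pointwise}.

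The distributions $\pi_c$ offer a way around the union bound. If $c$ fits the sample, then $c$ generalizes by (\ref{eq:VC}), and hence so does a typical draw from $\pi_c$. But $\pi_c$ may depend heavily on a single example. To reduce this dependence we mix the $\pi_c$ so as to come as close to $P$ as possible. For a nonempty $V\subseteq\CCC$, let $\pi_V$ minimize $\KL(\cdot\|P)$ over the convex hull of $\{\pi_c:c\in V\}$, and put
\[
F(V)=\KL(\pi_V\|P)\in[0,\rho].
\]
We will find an accurate mixture of this kind whose typical draws can be recovered from many disjoint parts of the sample.

Let $m=2^\ell$, $M=(m+1)^d$, and $\Lambda=\ln(8mM^2/\beta)$, where $\ell\ge1$ is the least integer with
\begin{equation}\label{eq:m}
\alpha m\ge2^{11}\,\ell\Lambda\,(1+\rho/\epsilon).
\end{equation}
For $0\le j\le\ell$, the \emph{intervals of level $j$} are the $2^j$ consecutive blocks of $[m]$ of length $m/2^j$. There are $2m-1$ intervals in all. Given points $x_1,\dots,x_m$ and an interval $I$, partition $\CCC$ according to the labels given to $(x_i)_{i\in I}$, and call the parts \emph{$I$-cells}. Each interval has at most $M$ cells.

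\algbox{Input: $2m$ examples. Let $x_1,\dots,x_m$ be the points of the first $m$ examples, and let $S'$ consist of the last $m$ examples.
\begin{enumerate}[topsep=3pt,itemsep=1pt]
\item For each interval $I$, let $u_I=\sum_V\pi_V$, where $V$ ranges over the $I$-cells.
\item For each hypothesis $h$, let
\[
w(h)=\min_{B\subseteq[m]}\ e^{\epsilon|B|/2}\Big(P(h)+\sum_{I:\,I\cap B=\emptyset}u_I(h)\Big).
\]
\item Return $h$ with probability proportional to $w(h)\exp(-m\error_{S'}(h)/2)$.
\end{enumerate}}

Step 1 is a multiscale form of subsample-and-aggregate~\cite{NRS}. Step 2 is a Lipschitz extension through deletions, as in~\cite{CZ,RS}. Privately learned priors have been used for generalization bounds in~\cite{DR}.

\begin{claim}\label{claim:priv}
The algorithm is $\epsilon$-differentially private, and $\sum_hw(h)\le2mM$.
\end{claim}

\begin{proof}
Changing $x_i$ does not affect $u_I$ when $i\notin I$. Replacing a minimizing set $B$ by $B\cup\{i\}$ shows that $w(h)$ grows by a factor of at most $e^{\epsilon/2}$. Changing an example of $S'$ alters the other factor in Step 3 by at most $e^{1/2}\le e^{\epsilon/2}$. Since $w\ge P$, the weights are not all zero, and Proposition~\ref{prop:exp} applies. Taking $B=\emptyset$ gives $\sum_hw(h)\le1+(2m-1)M$.
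\end{proof}

The main step is to show that the minimum in Step 2 leaves enough weight on accurate hypotheses.

\begin{lemma}\label{lem:prior}
Let $\DDD\in\Delta_\CCC$, and let $G$ be the set of $\alpha/4$-good hypotheses for $\DDD$. With probability at least $1-3\beta/8$ over the first $m$ examples, $w(G)\ge\frac14e^{-4\ell\Lambda}$.
\end{lemma}

\begin{proof}
Let $c\in\CCC$ realize $\DDD$. Consider two events.
\begin{enumerate}[label=$E_{\arabic*}$:,itemsep=1pt]
\item For every $j$ and every interval $I$ of level $j$, any two concepts in the same $I$-cell disagree on $x_i$ for at most $2^j\Lambda$ indices $i\in[m]$.
\item Every concept that disagrees with $c$ on $x_i$ for at most $\eta m/2$ indices $i\in[m]$ is $\eta$-good for $\DDD$.
\end{enumerate}
Event $E_1$ is the usual net property~\cite{HW}. To bound its failure probability, draw the points and then permute them at random. Two labelings that differ in more than $2^j\Lambda$ positions agree on $I$ with probability at most $(1-2^j\Lambda/m)^{m/2^j}\le e^{-\Lambda}$. So $E_1$ fails with probability at most $2mM^2e^{-\Lambda}=\beta/4$. By (\ref{eq:VC}) and (\ref{eq:m}), event $E_2$ fails with probability at most $4M^2e^{-\Lambda}\le\beta/8$. Assume that both hold.

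\myparagraph{Choosing a cell.} For two $[m]$-cells, let $\dist$ be the Hamming distance between their labelings. Put $\lambda=2\rho/(\eta m)$. By (\ref{eq:m}),
\begin{equation}\label{eq:lambda}
16\ell\Lambda\lambda\le\epsilon/2.
\end{equation}
Let $V_c$ be the $[m]$-cell of $c$. As in Ekeland's variational principle~\cite{Eke}, choose an $[m]$-cell $V^*$ that minimizes $F(V)+\lambda\dist(V,V_c)$. Comparing with $V_c$ gives $\dist(V^*,V_c)\le\rho/\lambda=\eta m/2$. The triangle inequality gives
\begin{equation}\label{eq:ekeland}
F(V)\ge F(V^*)-\lambda\dist(V,V^*)\qquad\text{for every $[m]$-cell }V.
\end{equation}
Write $\pi^*=\pi_{V^*}$. By $E_2$, all concepts in $V^*$ are $\eta$-good. Since $\pi^*$ is a mixture of their distributions $\pi_{c'}$, a draw from $\pi^*$ has expected error at most $2\eta=\alpha/16$. Hence $\pi^*(G)\ge3/4$.

\myparagraph{Recovering $\pi^*$ from one interval.} Let $I$ have level $j$, and let $V_I$ be the $I$-cell containing $V^*$. By $E_1$, it is a union of at most $M$ of the $[m]$-cells, each within distance $2^j\Lambda$ of $V^*$. So $\pi_{V_I}$ is a mixture of at most $M$ distributions, one from the convex hull associated with each of these cells. By (\ref{eq:mix}) and (\ref{eq:ekeland}), $F(V_I)\ge F(V^*)-\lambda2^j\Lambda-\ln M$. As $V^*\subseteq V_I$, Proposition~\ref{prop:pyth} yields
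\[
\KL(\pi^*\|\pi_{V_I})\le F(V^*)-F(V_I)\le\lambda2^j\Lambda+\ln M.
\]
On the support of $\pi^*$ define $Z_I(h)=\max\{0,\ln(\pi^*(h)/\pi_{V_I}(h))\}$. The negative part of this logarithm is at most $\pi_{V_I}(h)/\pi^*(h)$, whose mean under $\pi^*$ is at most one. Since $\ln M+1\le\Lambda$,
\[
\E_{h\sim\pi^*}Z_I(h)\le\Lambda(\lambda2^j+1).
\]
Let $\bar Z_j$ be the average of $Z_I$ over the intervals of level $j$. Let $G'$ be the set of $h\in G$ in the support of $\pi^*$ such that
\[
\bar Z_j(h)\le2\ell\Lambda(\lambda2^j+1)\qquad\text{for all }j\in[\ell].
\]
Markov's inequality and a union bound over $j$ give $\pi^*(G')\ge3/4-1/2=1/4$.

\myparagraph{Surviving all deletions.} Fix $h\in G'$. We claim that every term of the minimum in Step 2 is at least $e^{-4\ell\Lambda}\pi^*(h)$. For $B=\emptyset$ this holds because $u_{[m]}\ge\pi^*$. For $|B|>m/2$ it holds because $\epsilon m/4\ge\rho$ and $e^\rho P\ge\pi^*$.

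Otherwise choose $j\in[\ell]$ with $2|B|\le2^j<4|B|$. At least half of the intervals of level $j$ avoid $B$. Since the $Z_I$ are nonnegative, one of these intervals satisfies
\[
Z_I(h)\le2\bar Z_j(h)\le4\ell\Lambda(4\lambda|B|+1)\le\epsilon|B|/2+4\ell\Lambda,
\]
where the last step is (\ref{eq:lambda}). For this interval, $e^{\epsilon|B|/2}u_I(h)\ge e^{\epsilon|B|/2}\pi_{V_I}(h)\ge e^{-4\ell\Lambda}\pi^*(h)$. This proves the claim, and summing over $h\in G'$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:large}
Let $|\CCC|\ge3$, $\alpha,\beta\in(0,1/4]$, and $\epsilon\ge1$. Then
\[
m(\CCC,\alpha,\beta,\epsilon)=O\big(\Gamma\ln(1/\alpha)\ln^2\Gamma\big),\qquad\text{where}\quad
\Gamma=\frac{\VC(\CCC)+\ln(1/\beta)}{\alpha}\Big(1+\frac{\RepDim(\CCC)}{\epsilon}\Big).
\]
If $\alpha\le1/8$ and $\beta\le1/100$, then also
\[
m(\CCC,\alpha,\beta,\epsilon)=\Omega\left(\frac{\VC(\CCC)+\ln(1/\beta)}{\alpha}+\frac{\RepDim(\CCC)}{\alpha\epsilon}\right).
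\]
\end{theorem}

\begin{proof}
The algorithm above is private by Claim~\ref{claim:priv}. Fix $\DDD\in\Delta_\CCC$, and condition on a first half for which $w(G)\ge\frac14e^{-4\ell\Lambda}$. The second half $S'$ is independent of $w$.

Each $h\in G$ has $\error_{S'}(h)>\alpha/2$ with probability at most $e^{-\alpha m/12}$. By Markov's inequality, such hypotheses carry more than half of $w(G)$ with probability at most $2e^{-\alpha m/12}\le\beta/8$. Outside this event, the weights in Step 3 sum to at least $\frac18e^{-4\ell\Lambda-\alpha m/4}$.

If $\error_\DDD(h)>\alpha$, then
\[
\E\exp(-m\error_{S'}(h)/2)\le\big(1-(1-e^{-1/2})\alpha\big)^m\le e^{-3\alpha m/8}.
\]
By Claim~\ref{claim:priv} and Markov's inequality, with probability at least $1-\beta/4$ these hypotheses have total weight at most $(8mM/\beta)e^{-3\alpha m/8}\le e^{\Lambda-3\alpha m/8}$ in Step 3. When both estimates hold, the probability of returning such a hypothesis is at most $8e^{\Lambda+4\ell\Lambda-\alpha m/8}$. By (\ref{eq:m}) this is at most $\beta/4$. Including Lemma~\ref{lem:prior}, the failure probability is at most $3\beta/8+\beta/8+\beta/4+\beta/4=\beta$.

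For the sample size, note that $\ell\Lambda=O((d+\ln(1/\beta))\ln^2m)$ and $1+\rho/\epsilon=O((1+\RepDim(\CCC)/\epsilon)\ln(1/\alpha))$. So (\ref{eq:m}) holds for some $m=O(\Gamma\ln(1/\alpha)\ln^2\Gamma)$.

The lower bound follows from two known results. Every learner, private or not, needs $\Omega((d+\ln(1/\beta))/\alpha)$ examples~\cite{BEHW,EHKV}. The lower bound proof of~\cite{BNS} shows, for every $\epsilon>0$, that an $(\alpha,\frac12,\epsilon)$-PPAC learner with sample size $m'\ge3\ln4/(4\alpha)$ implies $\RepDim(\CCC)\le8\alpha\epsilon m'+\ln(8\ln4)$. By the first result, the condition on $m'$ can be met by enlarging the sample by a constant factor. The additive constant is then $O(\alpha\epsilon m')$, since $\epsilon\ge1$.
\end{proof}

\section{Graded Representations for Paths and Lines}\label{sec:examples}

We now construct the two classes from the introduction. Throughout this section $\alpha\le2^{-11}$.

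\subsection{Paths}

Let $q\ge1/\alpha$. The domain of $\PATH_{n,q}$ is the set of nonempty words of length at most $n$ over $[q]$. For each $u\in[q]^n$, the concept $c_u$ accepts exactly the prefixes of $u$. We write $u_{<i}$ and $u_{\le i}$ for the prefixes of lengths $i-1$ and $i$. Evaluating $c_u$ is a form of augmented indexing over a large alphabet, and the next claim parallels a lower bound of Jayram and Woodruff~\cite{JW}.

\begin{claim}\label{claim:pathLower}
$\RepDim_\alpha(\PATH_{n,q})=\Omega(n\ln(1/\alpha))$.
\end{claim}

\begin{proof}
Let $\DDD_u$ choose uniform $i\in[n]$ and $a\in[q]$, and return $u_{\le i}$ or $u_{<i}a$ with equal probability, labeled by $c_u$. Fix $h$, and let $p_i$ be the fraction of letters $a$ with $h(u_{<i}a)=1$. If $h$ is $\alpha$-good for $\DDD_u$, then it accepts at least $n/2$ prefixes of $u$, and $\sum_ip_i\le2\alpha n+n/q\le3\alpha n$.

Put $K=1/(3\alpha)$ and let $u$ be uniform. Given $u_{<i}$, the mean of $K^{h(u_{\le i})}$ is at most $e^{Kp_i}$. Hence $\prod_iK^{h(u_{\le i})}e^{-Kp_i}$ has mean at most one. When $h$ is $\alpha$-good for $\DDD_u$, this product is at least $K^{n/2}e^{-n}$. So $h$ is $\alpha$-good for at most an $e^nK^{-n/2}$ fraction of the $\DDD_u$, and a representation needs at least $\frac34e^{-n}K^{n/2}$ hypotheses.
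\end{proof}

A graded representation does better by adapting its precision to the distribution. It describes a letter of $u$ precisely only when much mass lies below it. Such letters can hardly vary within a small ball.

\begin{claim}\label{claim:pathUpper}
$\GDim_\alpha(\PATH_{n,q})=O(n+\ln(1/\alpha))$.
\end{claim}

\begin{proof}
Let $b=\lceil2\log_2(8/\alpha)\rceil$, and give each letter $a$ an independent uniform string $\phi(a)\in\{0,1\}^b$. For a realizable $\DDD$, let $u$ be the first word such that $c_u$ realizes it. Let $\mu_i$ be the $\DDD$-mass of the words that properly extend $u_{<i}$, so that $1=\mu_1\ge\dots\ge\mu_{n+1}=0$. Let $b_i\le b$ be the least nonnegative integer with $2^{b_i}\ge(8\mu_i/\alpha)^2$. Define $h$ to accept a word $x$ if, for every $i\le|x|$, the strings $\phi(x_i)$ and $\phi(u_i)$ agree in their first $b_i$ bits. Put $f(\DDD)=h$ if $h$ is $\alpha$-good for $\DDD$, and leave $f(\DDD)$ undefined otherwise.

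All prefixes of $u$ are accepted. The words that first differ from $u$ at position $i$ have mass at most $\mu_i-\mu_{i+1}$, and each is accepted with probability at most $2^{-b_i}$. So
\[
\E\error_\DDD(h)\le\sum_i(\mu_i-\mu_{i+1})2^{-b_i}\le\int_0^1\min\Big\{1,\Big(\frac{\alpha}{8\mu}\Big)^2\Big\}\,d\mu\le\frac\alpha4.
\]
Thus $f(\DDD)$ is defined with probability at least $3/4$.

Now fix $\phi$ and let $\DDD$ range over $\Ball(\DDD_0,k\alpha)$. The hypothesis $h$ is determined by the numbers $b_i$ and the first $b_i$ bits of each $\phi(u_i)$. The sequence $(b_i)$ is non-increasing, so it has at most $2^{n+b}$ values. Let $i^*$ be the largest index with $\mu_{i^*}>(k+1)\alpha$, or $1$ if there is none. If $i^*>1$, then the proper extensions of $u_{<i^*}$ have $\DDD_0$-mass above $\alpha$. At most $1/\alpha$ words of each length have this property, so $u_{<i^*}$ has at most $n/\alpha$ values. Position $i^*$ contributes at most $2^b$ choices. Each later position contributes $2^{b_i}\le128(k+1)^2$ choices. The number of hypotheses is therefore at most
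\[
2^{n+2b}\cdot\frac n\alpha\cdot\big(128(k+1)^2\big)^n=e^{O(k(n+\ln(1/\alpha)))}.\qedhere
\]
\end{proof}

\subsection{Lines}

In the second class every ball has a small representation, but the hypotheses that help in one ball are of little use in the others. Lines were used for a different separation in~\cite{FX}.

Let $t\ge\ln(1/\alpha)$ be an integer, and put $n=t^2$. The construction uses integers $Q,q$ and a prime $p>t$, chosen below. The domain is $[t]\times\mathbb F_p\times[t]\times[q]$. A \emph{block} consists of the points $(i,y,j,v)$ with a fixed pair $(i,y)$. A \emph{line} is one of the $p^2$ affine maps $z:\mathbb F_p\to\mathbb F_p$, and its blocks are $(i,z(i))$ for $i\in[t]$. Distinct lines share at most one block.

For each line $z$ and each $s\in[Q]$ we fix an array $A_{z,s}\in[q]^{t\times t}$. Let $c_{z,s}$ accept exactly the $n$ points $(i,z(i),j,A_{z,s}(i,j))$. A line $z$ is \emph{clean} if no point is accepted by two of $c_{z,1},\dots,c_{z,Q}$. The class $\LINE$ consists of the concepts $c_{z,s}$ with $z$ clean.

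\begin{claim}\label{claim:lineUpper}
For every choice of parameters and arrays, $\LocDim_\alpha(\LINE)=O(n)$.
\end{claim}

\begin{proof}
Fix $\DDD_0\in\Delta$ and $k\ge1$. Call a block \emph{heavy} if its $\DDD_0$-mass is at least $\alpha/t$. Put $L=\lceil8/\alpha\rceil$, and draw uniformly random maps
\[
\phi:[Q]\to[L],\qquad\psi:\mathbb F_p\to[L],\qquad\chi:[q]\to[L],\qquad\chi':[q]\to[8(k+1)].
\]
The random set $\HHH$ contains two kinds of hypotheses.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each clean line $z$ with at least two heavy blocks and each $a\in[L]$, the disjunction of the concepts $c_{z,s'}$ with $\phi(s')=a$.
\item For each $i_0\in[t]$ and each choice of hash values $(a_i)$ and $(b_{ij})$, the following hypothesis. It accepts $(i,y,j,v)$ with $i=i_0$ if $\psi(y)=a_i$ and $\chi(v)=b_{ij}$. It accepts $(i,y,j,v)$ with $i\ne i_0$ if $\psi(y)=a_i$ and $\chi'(v)=b_{ij}$.
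\end{enumerate}
There are at most $t/\alpha$ heavy blocks, and two blocks determine a line. Since $t\ln(1/\alpha)\le n$,
\[
|\HHH|\le(t/\alpha)^2L+tL^{2t}(8(k+1))^n=e^{O(kn)}.
\]

Let $\DDD\in\Ball(\DDD_0,k\alpha)$ be realized by $c_{z,s}$. If $z$ has two heavy blocks, take the hypothesis of kind (a) with $a=\phi(s)$. It accepts every positive point. Because $z$ is clean, it accepts each negative point with probability at most $1/L$.

Otherwise choose $i_0$ so that no block $(i,z(i))$ with $i\ne i_0$ is heavy. These blocks have total $\DDD$-mass at most $(k+1)\alpha$. Take the hypothesis of kind (b) whose hash values are those of $c_{z,s}$. It accepts every positive point. It accepts a negative point in these blocks with probability $1/(8(k+1))$, and any other negative point with probability at most $1/L$.

In both cases the expected error is at most $\alpha/4$, and Markov's inequality completes the proof.
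\end{proof}

\begin{claim}\label{claim:lineLower}
The parameters and arrays can be chosen so that $|\LINE|\ge3$ and $\GDim_\alpha(\LINE)=\Omega(n\ln(1/\alpha))$.
\end{claim}

\begin{proof}
Put $\theta=\alpha^{n/2}$ and $N=\big\lceil\exp(n\ln(1/\alpha)\lceil1/\alpha\rceil)\big\rceil$. Choose $Q$, then $q$, and then $p$, so that
\[
Ne^{-\theta Q/3}\le\tfrac1{100},\qquad q\ge\max\{1/\alpha,\,100nQ^2\},\qquad2^{Nnpq}e^{-p^2/3}<1.
\]
Choose all array entries independently and uniformly.

Let $\DDD_{z,s}$ be the following distribution, labeled by $c_{z,s}$. With probability $1-4\alpha$ it returns a uniform point of the blocks of $z$, and with probability $4\alpha$ it returns a uniform positive point. Its distance from the uniform distribution on the blocks of $z$ with all labels zero is at most $4\alpha+1/q$. So for each $z$, the distributions $\DDD_{z,1},\dots,\DDD_{z,Q}$ lie within $5\alpha$ of a common center.

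Fix $h$ and $z$. If $h$ is $\alpha$-good for $\DDD_{z,s}$, then it accepts at most a $2\alpha+1/q\le3\alpha$ fraction of the points in the blocks of $z$, and it accepts at least $3n/4$ of the positive points. The first condition does not involve the arrays. When it holds, the number of accepted positive points is a sum of independent indicators with mean at most $3\alpha n$. Hence $h$ is $\alpha$-good for $\DDD_{z,s}$ with probability at most $(4e\alpha)^{3n/4}\le\theta$, independently for different $s$.

Let $H$ be a list of $N$ hypotheses. Say that $z$ \emph{resists} $H$ if $z$ is clean and every $h\in H$ is $\alpha$-good for $\DDD_{z,s}$ for at most $2\theta Q$ values of $s$. A line fails to resist $H$ with probability at most $nQ^2/q+Ne^{-\theta Q/3}\le1/50$, independently of the other lines. By Hoeffding's bound, fewer than half of the lines resist $H$ with probability at most $e^{-p^2/3}$. The domain has $npq$ points, so there are $2^{Nnpq}$ lists. We may therefore fix the arrays so that every list is resisted by at least half of the lines. In particular, $|\LINE|\ge Q\ge3$.

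Consider an $\alpha$-graded representation of size $g$. We may assume $g\le n\ln(1/\alpha)$. By averaging, it contains a selector $f$ that is defined at $\DDD_{z,s}$ for at least $3/4$ of the pairs $(z,s)$ with $z$ clean. We apply the growth condition at two scales.

First, a ball of radius $\lceil1/\alpha\rceil\alpha$ contains every realizable distribution, so the range of $f$ fits in a list $H$ of $N$ hypotheses. At least half of the clean lines resist $H$. For one of these lines $z$, the value $f(\DDD_{z,s})$ is defined for at least $Q/2$ values of $s$. Second, these distributions lie in a ball of radius $5\alpha$, so $f$ takes at most $e^{5g}$ values on them. Each value is $\alpha$-good for at most $2\theta Q$ of them. Hence $e^{5g}\ge1/(4\theta)$, that is, $g\ge\frac1{10}n\ln(1/\alpha)-\frac15\ln4$.
\end{proof}

\begin{theorem}\label{thm:sep}
Let $\alpha$ be below a suitable universal constant, let $t\ge\ln(1/\alpha)$ be an integer, and let $n=t^2$. Let $\PATH=\PATH_{n,\lceil1/\alpha\rceil}$, and take $\LINE$ from Claim~\ref{claim:lineLower}. Both classes satisfy
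\[
\RepDim=\Theta(n),\qquad\LocDim_\alpha=\Theta(n),\qquad\RepDim_\alpha=\Theta(n\ln(1/\alpha)).
\]
Yet for every $\epsilon\le1$,
\[
m(\PATH,\alpha,\tfrac14,\epsilon)=\Theta\Big(\frac{n}{\alpha\epsilon}\Big)
\qquad\text{and}\qquad
m(\LINE,\alpha,\tfrac14,\epsilon)=\Theta\Big(\frac{n\ln(1/\alpha)}{\alpha\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
By the four claims and Observation~\ref{obs:chain}, both classes have $\LocDim_\alpha=O(n)$ and $\RepDim_\alpha=\Omega(n\ln(1/\alpha))$. The first bound gives $\RepDim=O(n)$, and then Lemma~\ref{lem:pointwise} gives $\RepDim_\alpha=O(n\ln(1/\alpha))$. The second bound and the same lemma give $\RepDim=\Omega(n)$, and hence $\LocDim_\alpha=\Omega(n)$. Additive constants are absorbed because $n$ is large.

It follows that $\GDim_\alpha$ lies between $\Omega(n)$ and $O(n\ln(1/\alpha))$ for both classes. Claim~\ref{claim:pathUpper} puts $\PATH$ at the lower end, and Claim~\ref{claim:lineLower} puts $\LINE$ at the upper end. Theorem~\ref{thm:main} converts these values into sample complexities.
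\end{proof}

\end{document}
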